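# Fading Privacy Loss in Stochastic Bandits: An Exponential Price for Being Anytime

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic bandits in which round $t$ is protected with its own Gaussian differential privacy (GDP) parameter $\eta_t$, and we ask how fast $\eta_t$ can decrease. For every non-increasing schedule such that $t^\beta\eta_t$ is non-decreasing for some $\beta<1$, we determine the optimal problem-dependent regret up to constants, both with and without knowledge of the horizon $T$. Logarithmic regret is compatible with $\eta_t\asymp1/\sqrt t$ when $T$ is known, but only with $\eta_t\asymp1/\sqrt{\ln t}$ for anytime algorithms. Both thresholds are tight. Under $\eta_t=1/\sqrt t$, the optimal regret has order $\ln T$ with a known horizon and $\sqrt{T/\ln T}$ without one. All the lower bounds follow from one inequality on privacy-weighted regret, which holds for arbitrary schedules.

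## 1. Introduction

This paper concerns differentially private stochastic bandits (Mishra & Thakurta, 2015; Sajed & Sheffet, 2019; Azize & Basu, 2022; Hu et al., 2025). A learning agent repeatedly chooses one of $K$ arms and observes a random reward. Its *regret* is the expected reward lost by not always choosing the best arm. In a clinical trial, each round is a patient and each reward is a medical outcome. The sequence of treatments should then reveal little about any single outcome.

Ou et al. (2024) showed that Thompson Sampling with Gaussian priors is $O(\sqrt T)$-GDP. Hu et al. (2025) improved this with DP-TS-UCB, which uses $T$ to limit the number of Gaussian samples. For $\alpha\in[0,1]$ and sub-optimality gap $\Delta$, it is $\tilde O(T^{0.25(1-\alpha)})$-GDP and has regret $O(K\ln^{1+\alpha}(T)/\Delta)$. Hu et al. conjectured that part of the price of this improvement is the *anytime* property, the ability to run without knowing $T$.

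Their privacy bound is set by the very first observations. In DP-TS-UCB, an observation from an epoch of size $n$ moves a Gaussian of variance $\ln^\alpha(T)/n$ by at most $1/n$. Each sample therefore costs that observation $\sqrt n$ times less than it costs the first one. A single GDP parameter hides this effect, which suggests the following question.

> *How fast can the privacy loss of the $t$-th participant fade without increasing the regret, and does the answer depend on knowing the horizon?*

With one GDP parameter for all rounds, the anytime property does not change the order of the regret (Azize & Basu, 2024). We show that, round by round, the tension suspected by Hu et al. is real and exponentially large.

The reason is the timing of exploration. An agent that knows $T$ can collect its $\ln T$ observations of a bad arm at the start. An anytime agent with logarithmic regret must spread them out, so a constant fraction of its evidence comes from rounds later than $T^{\Omega(1)}$.

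**Preview of results.** We propose a fixed-horizon algorithm, Fade-SE (Theorem 4.1), and an anytime algorithm, Anytime-Fade (Theorem 5.1). We prove matching lower bounds for both (Theorem 6.2). The optimal anytime rate is

$$\sum_{i:\Delta_i>0}\frac{\ln T}{\Delta_i}+(K-1)\sum_{t=2}^T\frac{1}{t\,\eta_t\sqrt{\ln t}}.$$

Table 1 compares the two settings. The separation already appears between two horizons: under $\eta_t=1/\sqrt t$, logarithmic regret at time $t$ forces polynomial regret at time $t^{O(1)}$ (Corollary 6.3).

**Table 1.** Order of the optimal regret on a fixed instance.

| GDP parameter of round $t$ | Known horizon | Anytime |
|---|---|---|
| constant | $\ln T$ | $\ln T$ |
| $(2a+\ln t)^{-a}$, $a>0$ | $\ln T$ | $(\ln T)^{\max\{1,\,a+1/2\}}$ |
| $t^{-\beta}$, $0<\beta\le1/2$ | $\ln T$ | $T^\beta/\sqrt{\ln T}$ |
| $t^{-\beta}$, $1/2<\beta<1$ | $(\ln T)^{1/(2-2\beta)}$ | $T^\beta/\sqrt{\ln T}$ |

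## 2. Learning Problem

### 2.1. Stochastic Bandits

There are $K\ge2$ arms. The rewards $X_i(t)\in[0,1]$ are independent, and those of arm $i$ have a common distribution with mean $\mu_i$. Arm 1 is the unique optimal arm. We write $\Delta_i=\mu_1-\mu_i$ and $\Delta_{\min}=\min_{i\ge2}\Delta_i$. In round $t$ the agent pulls $i_t$ and sees only $X_{i_t}(t)$. The regret is

$$\mathcal R(T)=\sum_{t=1}^T\sum_{i=2}^K r_i(t),\qquad r_i(t):=\Delta_i\,\mathbb P\{i_t=i\}.$$

A *fixed-horizon* algorithm receives $T$ as input, and $\mathcal R(T)$ refers to the run with that input. An *anytime* algorithm does not receive $T$. Throughout, $L:=\ln T$ and $T\ge\max\{K,3\}$.

### 2.2. Differential Privacy

Let $\Phi$ be the standard normal CDF, and let $g_\eta(x)=\Phi(\Phi^{-1}(x)+\eta)$. The function $g_\eta$ is concave, since its derivative $e^{-\eta\Phi^{-1}(x)-\eta^2/2}$ is non-increasing.

**Definition 2.1 (Per-round GDP).** An algorithm $\mathcal A$ is *$(\eta_t)$-GDP* if, for every round $s$, all sequences $X,X'$ of reward vectors that differ only in round $s$, and every set $E$ of arm sequences,

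$$\mathbb P\{\mathcal A(X)\in E\}\le g_{\eta_s}\big(\mathbb P\{\mathcal A(X')\in E\}\big).$$

For a constant schedule, this is $\eta$-GDP (Dong et al., 2022) as used by Hu et al. (2025). The agent knows the schedule.

**Definition 2.2 (Regular schedule).** Let $\beta\in(0,1)$. A positive sequence $(\eta_t)_{t\ge1}$ is *$\beta$-regular* if $\eta_t$ is non-increasing and $t^\beta\eta_t$ is non-decreasing.

## 3. Related Work

Under $(\varepsilon,0)$-DP, the optimal regret has order $\sum_i\ln(T)/\Delta_i+K\ln(T)/\varepsilon$ (Shariff & Sheffet, 2018; Sajed & Sheffet, 2019). Anytime algorithms attain it (Hu et al., 2021; Azize & Basu, 2022). Azize et al. (2025) found the exact constant for Bernoulli rewards.

The closest algorithm is AdaC-UCB of Azize & Basu (2024). It is analyzed under $\rho$-zero-concentrated DP, and its Gaussian noise corresponds to the constant schedule $\eta=\sqrt{2\rho}$. Privacy adds $O(K\sqrt{\ln T}/\eta)$ to its regret. The lower bounds in that work are minimax bounds. All the works above use one privacy level for every round.

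Person-specific privacy levels have been studied for static data (Jorgensen et al., 2015; Chaudhuri et al., 2023). Ponte & Ferecatu (2026) design per-visitor privacy budgets for $\varepsilon$-greedy experiments. To our knowledge, the optimal bandit regret under a prescribed schedule has not been characterized before.

Without privacy, a doubling trick with doubly exponential horizons preserves logarithmic regret (Auer & Ortner, 2010; Besson & Kaufmann, 2018). Our results show that no reduction can preserve both logarithmic regret and a polynomially fading privacy loss.

We use several known ideas. Fade-SE is the private elimination scheme of Sajed & Sheffet (2019), with Gaussian noise and schedule-dependent phase lengths. Anytime-Fade sets its exploration rates from lower confidence bounds on the gaps, as in Seldin & Lugosi (2017). Our lower bound extends the change of measure of Lai & Robbins (1985). Like that of Azize et al. (2025), it has a privacy step and a likelihood step. They split the range of means between the two steps, whereas we split the rounds. Our privacy step uses the Margulis–Russo differentiation formula (Russo, 1981) in place of group privacy.

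## 4. Fade-SE

### 4.1. Fade-SE Algorithm

**Algorithm 1: Fade-SE**

**Input:** horizon $T$ and a $\beta$-regular schedule.

**Initialization:** $\mathcal S_1=[K]$ and $t_0=0$.

For $\ell=1,2,\dots$, until round $T$:

1. Set $\rho_\ell=2^{-\ell}$. Let $n_\ell$ be the smallest integer $n$ with
$$n\ge4L/\rho_\ell^2\qquad\text{and}\qquad n\,\eta_{t_{\ell-1}+|\mathcal S_\ell|n}\ge4\sqrt L/\rho_\ell.$$
2. Pull each arm in $\mathcal S_\ell$ exactly $n_\ell$ times, in a fixed order. The phase is scheduled to end in round $t_\ell=t_{\ell-1}+|\mathcal S_\ell|n_\ell$.
3. For $i\in\mathcal S_\ell$, let $Y_i$ be the mean of its $n_\ell$ new rewards plus independent $\mathcal N(0,\rho_\ell^2/(16L))$ noise.
4. Set $\mathcal S_{\ell+1}=\{i\in\mathcal S_\ell:Y_i\ge\max_{j\in\mathcal S_\ell}Y_j-2\rho_\ell\}$.

The first condition in Line 1 controls the sampling error. The second makes the phase long enough for the noise to protect its last round. Such an $n$ exists because $t\eta_t\to\infty$.

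### 4.2. Regret Analysis of Fade-SE

For $x>0$, define

$$\tau(x)=\min\{t\ge1:t\eta_t\ge x\},\qquad h(x)=1/\eta_{\tau(x)}.$$

Roughly, $h(x)$ is the noise level required once the privacy parameters of past rounds add up to $x$. Also define

$$M_i=\sum_{j=2}^K\frac{\sqrt L}{\max\{\Delta_i,\Delta_j\}},\qquad F(T)=\sum_{i=2}^K\Big(\frac L{\Delta_i}+\sqrt L\,h(M_i)\Big).$$

**Theorem 4.1.** For every $\beta$-regular schedule, each arm $i\ge2$ contributes at most $C_\beta\big(L/\Delta_i+\sqrt L\,h(M_i)\big)$ to the regret of Fade-SE, where $C_\beta$ depends only on $\beta$. Hence $\mathcal R(T)\le C_\beta F(T)$.

**Corollary 4.2.** Let $\eta\in(0,1]$ and $\eta_t=\min\{\eta,\sqrt{K/t}\}$. The problem-dependent regret of Fade-SE is $O\big(\sum_{i\ge2}L/\Delta_i+K\sqrt L/\eta\big)$. Its worst-case regret is $O\big(\sqrt{KTL}+K\sqrt L/\eta\big)$.

**Discussion.** The privacy term is the same as that of AdaC-UCB, while every round after $K/\eta^2$ receives a stronger guarantee. With $\eta=1$, Fade-SE has the $O(K\ln(T)/\Delta)$ regret of DP-TS-UCB with $\alpha=0$. It protects round $t$ at level $\min\{1,\sqrt{K/t}\}$ rather than $\tilde O(T^{1/4})$. The proofs are in Appendix B.

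### 4.3. Privacy Analysis of Fade-SE

**Theorem 4.3.** Fade-SE is $(\eta_t)$-GDP.

The proof uses a lemma that covers both of our algorithms.

**Lemma 4.4.** Suppose an algorithm runs in consecutive stages. At the start of a stage, using only earlier releases, it fixes the length of the stage, the arm $i_t$ and a weight $w_t\ge0$ for each round, and noise levels $\sigma_i>0$. At the end of the stage it releases, for each pulled arm,

$$Y_i=\sum_{t\text{ in the stage}:\ i_t=i}w_tX_i(t)+\sigma_iZ_i,$$

where the $Z_i$ are fresh standard normals. If $w_t\le\sigma_{i_t}\eta_t$ always holds, the algorithm is $(\eta_t)$-GDP.

*Proof.* Let $X,X'$ differ only in round $s$. Let $H$ be the list of releases made before the stage containing $s$. Its law is the same under both inputs.

Given $H$, the two releases of that stage are Gaussian vectors with the same diagonal covariance. Their means differ in at most one coordinate, by at most $\eta_s$ standard deviations. All later arms are obtained from $H$ and this release by the same randomized map under both inputs.

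The Neyman–Pearson lemma therefore gives $\mathbb P\{\mathcal A(X)\in E\mid H\}\le g_{\eta_s}(\mathbb P\{\mathcal A(X')\in E\mid H\})$. Average over $H$ and apply Jensen's inequality to $g_{\eta_s}$. ∎

*Proof of Theorem 4.3.* In phase $\ell$, we have $w_t/\sigma_{i_t}=4\sqrt L/(n_\ell\rho_\ell)\le\eta_{t_\ell}\le\eta_t$. ∎

## 5. Anytime-Fade

### 5.1. Anytime-Fade Algorithm

*Block* $j$ consists of the rounds $2^j\le t<2^{j+1}$. Let $J_k=2^k$. *Epoch* $k$ consists of the $J_k$ blocks with $J_k\le j<2J_k$. Each arm has an accuracy target $\rho_i$, which in epoch $k$ is at least $f_k:=2^{-(1-\beta)J_k/4}$.

**Algorithm 2: Anytime-Fade**

**Input:** $\beta$ and a $\beta$-regular schedule.

**Initialization:** let $k_0$ be the smallest $k\ge0$ with $2^{(1-\beta)J_k/2}\ge K(9+16/\eta_1)$. Play round-robin before epoch $k_0$. Choose any arm as the leader, and set every $\rho_i=f_{k_0}$.

For $k=k_0,k_0+1,\dots$:

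1. In each block $j$ of epoch $k$, first pull each arm $i$
$$m_{i,j}=\Big\lceil\frac8{\rho_i^2}+\frac8{\rho_i\sqrt{J_k}\,\eta_{2^{j+1}}}\Big\rceil$$
times, and let $\hat\mu_{i,j}$ be the mean of these rewards. Pull the leader for the rest of the block.
2. At the end of the epoch, let $Y_i=\frac1{J_k}\sum_j\hat\mu_{i,j}$ plus independent $\mathcal N(0,\rho_i^2/(64J_k))$ noise.
3. Make $\arg\max_iY_i$ the leader, and compute $\hat\Delta_i=\max_a(Y_a-\rho_a)-(Y_i+\rho_i)$ for all $i$.
4. Set $\rho_i\leftarrow\max\{f_{k+1},\hat\Delta_i/8\}$.

Appendix C checks that the exploration pulls fit in their block.

**Remark on Algorithm 2.** Around time $t$, one Gaussian draw per arm is shared by about $\ln t$ blocks. Collecting an epoch's observations in a single batch near time $t$ would cost regret of order $\sqrt{\ln t}/\eta_t$ for privacy. Spreading them out costs only $1/(\eta_t\sqrt{\ln t})$ per block. For polynomial schedules the last blocks dominate, so this saves a factor of $\ln T$.

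### 5.2. Regret Analysis of Anytime-Fade

Define

$$B(T)=\sum_{t=2}^T\frac1{t\,\eta_t\sqrt{\ln t}},\qquad A(T)=\sum_{i=2}^K\frac L{\Delta_i}+(K-1)B(T).$$

**Theorem 5.1.** For every $\beta$-regular schedule and every $T$, Anytime-Fade satisfies

$$\mathcal R(T)\le3000\,A(T)+5K+\max\{K(9+16/\eta_1),\,8/\Delta_{\min}\}^{16/(1-\beta)}.$$

**Discussion.** The last two terms do not depend on $T$. For $\eta_t=\min\{\eta,(1+\ln t)^{-1/2}\}$, we have $A(T)=O(\sum_{i\ge2}L/\Delta_i+K\sqrt L/\eta)$. Fading at rate $1/\sqrt{\ln t}$ therefore leaves the asymptotic order of the regret unchanged.

*Proof sketch.* After one accurate epoch, every target $\rho_i$ is small compared with the gaps. After a second, the leader is arm 1 and $\rho_i\ge\Delta_i/16$, whatever happened earlier. Inaccurate epochs are rare enough to cost $O(K)$ in total. The full proof is in Appendix C.

### 5.3. Privacy Analysis of Anytime-Fade

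**Theorem 5.2.** Anytime-Fade is $(\eta_t)$-GDP.

*Proof.* Apply Lemma 4.4 with epochs as stages. An exploration pull of arm $i$ in block $j$ has weight $1/(J_km_{i,j})$. Hence $w_t/\sigma_i=8/(\rho_i\sqrt{J_k}\,m_{i,j})\le\eta_{2^{j+1}}\le\eta_t$. All other rounds have weight zero. ∎

## 6. Regret Lower Bounds

An algorithm is *$\beta$-consistent* if $\mathcal R(T)=O(T^\beta)$ on every Bernoulli instance with a unique optimal arm. Both of our algorithms are $\beta$-consistent under a $\beta$-regular schedule. A *central instance* is a Bernoulli instance with a unique optimal arm and all means in $[1/4,1/2]$. Let $c_0=(1-\beta)/600$.

**Theorem 6.1 (Privacy-weighted regret).** Let $(\eta_t)$ be any non-negative schedule. Consider a $\beta$-consistent $(\eta_t)$-GDP algorithm, either fixed-horizon or anytime. On every central instance, for every $i\ge2$ and all sufficiently large $T$,

$$\sum_{t=1}^Tr_i(t)\,\min\big\{\Delta_i,\ \eta_t\sqrt L\big\}\ \ge\ c_0L.\tag{1}$$

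In particular, $\sum_t\eta_tr_i(t)\ge c_0\sqrt L$, whatever the gap is. Regret incurred in a well-protected round buys little evidence.

*Proof sketch.* The agent must distinguish the true instance from one in which arm $i$ is optimal. Definition 2.1 compares only fixed reward sequences, while the rounds in which arm $i$ is pulled are random and adaptive. Group privacy therefore cannot be applied directly to those rounds. Instead, we raise the mean of arm $i$ continuously and bound the derivative of the probability of neglecting that arm. The full proof is in Appendix D.

**Theorem 6.2.** Consider a $\beta$-regular schedule, a $\beta$-consistent $(\eta_t)$-GDP algorithm, and a central instance.

1. For all sufficiently large $T$, we have $\mathcal R(T)\ge c_\beta F(T)$, where $c_\beta>0$ depends only on $\beta$.
2. If the algorithm is anytime, then $\mathcal R(T)\ge c_0A(T)/4$ for infinitely many $T$.

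**Corollary 6.3 (Two horizons).** Consider any schedule, a $\beta$-consistent anytime $(\eta_t)$-GDP algorithm, and a central instance. Let $C>0$ and $\lambda=\lceil2C/c_0\rceil+1$. For all sufficiently large $t$,

$$\mathcal R(t)\le C\ln t\quad\Longrightarrow\quad\mathcal R(t^\lambda)\cdot\max_{t<s\le t^\lambda}\eta_s\ \ge\ \frac{c_0}2\sqrt{\ln t}.$$

**Corollary 6.4 (Thresholds).** Fix a $\beta$-regular schedule. An $(\eta_t)$-GDP algorithm with $O(\ln T)$ regret on every instance exists

1. among fixed-horizon algorithms if and only if $\inf_{t\ge1}\eta_t\sqrt t>0$;
2. among anytime algorithms if and only if $\inf_{t\ge2}\eta_t\sqrt{\ln t}>0$.

The proofs of these three statements are in Appendix E.

**Discussion.** Theorem 6.2 matches both upper bounds asymptotically, including their dependence on $K$ and on each gap.

Little knowledge of the horizon is needed. Under the schedule of Corollary 4.2, running Fade-SE with an upper bound $\bar T\le T^{O(1)}$ changes the problem-dependent bound only by a constant factor. Corollary 6.3 shows that the regret constant must grow with the exponent in this upper bound.

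The argument also applies to pure DP. If round $t$ is $(\varepsilon_t,0)$-DP, Appendix D gives $\sum_tr_i(t)\min\{\Delta_i,\varepsilon_t\}\ge3c_0L$. For an anytime algorithm with logarithmic regret and $\varepsilon_t\to0$, the left side would be $o(L)$. So the pure privacy loss of such an algorithm cannot tend to zero at all.

## 7. Conclusion

We determined the order of the optimal problem-dependent regret under every regular privacy schedule. A known horizon lets the privacy loss fade as $1/\sqrt t$ while keeping logarithmic regret. An anytime algorithm can only reach $1/\sqrt{\ln t}$. This gives a per-round form of the tension between privacy and the anytime property suggested by Hu et al. (2025).

Our constants are not sharp, and the additive term in Theorem 5.1 is large. For non-monotone schedules, Corollary 6.3 shows that anytime logarithmic regret exposes *some* round in every late polynomial window. It does not say that most rounds are exposed. The optimal regret for general non-monotone schedules remains open.

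---

# Appendix

Appendix A collects useful facts. Appendices B and C prove the upper bounds. Appendices D and E prove the lower bounds.

## A. Useful facts

**Fact A.1.** A $\beta$-regular schedule has the following properties.

1. For $s\ge t$, we have $\eta_s\ge(t/s)^\beta\eta_t$. The sequence $t\eta_t$ increases strictly to infinity.
2. $\sum_{t\le n}\eta_t\le n\eta_n/(1-\beta)$.
3. The function $h$ is non-decreasing, and $h(\lambda x)\le\lceil\lambda^{1/(1-\beta)}\rceil^\beta h(x)$ for $\lambda\ge1$.

*Proof.* Part 1 follows from the definition and from $t\eta_t=t^{1-\beta}\cdot t^\beta\eta_t$. For part 2, sum $\eta_t\le(n/t)^\beta\eta_n$ over $t\le n$.

For part 3, monotonicity is clear. Let $t=\tau(x)$ and $m=\lceil\lambda^{1/(1-\beta)}\rceil$. Then $mt\,\eta_{mt}\ge m^{1-\beta}t\eta_t\ge\lambda x$. Hence $h(\lambda x)\le1/\eta_{mt}\le m^\beta h(x)$. ∎

**Fact A.2.** Let $Y=\sum_tw_tX_t+\sigma Z$, where the $X_t\in[0,1]$ and $Z\sim\mathcal N(0,1)$ are independent. Let $v=\sigma^2+\frac14\sum_tw_t^2$. Then $\mathbb P\{|Y-\mathbb EY|>\rho\}\le2e^{-\rho^2/(2v)}$.

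This is the Chernoff bound combined with Hoeffding's lemma.

**Fact A.3.** If $a,b\in[0,1]$, $a\le g_\eta(b)$ and $T\ge3$, then $a-b\le3\eta\sqrt L\,a+T^{-2}$.

*Proof.* The claim is immediate if $a\le T^{-2}$. If $a=1$, then $b=1$. Otherwise let $z=\Phi^{-1}(a)$, so that $a-b\le\Phi(z)-\Phi(z-\eta)$.

If $z\ge0$, this is at most $\eta/\sqrt{2\pi}\le\eta a$.

If $z<0$, it is at most $\eta\Phi'(z)$. Birnbaum's (1942) inequality gives $\Phi(z)/\Phi'(z)\ge2/(|z|+\sqrt{z^2+4})\ge1/(1+|z|)$. Since $\Phi(-2\sqrt L)\le T^{-2}<a$, we have $|z|\le2\sqrt L$. Thus $a-b\le\eta(1+2\sqrt L)a\le3\eta\sqrt L\,a$. ∎

## B. Proofs for Theorem 4.1 and Corollary 4.2

*Proof of Theorem 4.1.* Let $\mathcal G$ be the event that $|Y_j-\mu_j|\le\rho_\ell$ for every completed phase $\ell$ and every $j\in\mathcal S_\ell$. Conditionally on the past, Fact A.2 applies to each release with $v\le\rho_\ell^2/(8L)$. Each release thus fails with probability at most $2T^{-4}$. There are at most $KT\le T^2$ releases, so the complement of $\mathcal G$ contributes at most $2/T\le1$ to the regret.

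Assume $\mathcal G$ from now on. Arm 1 is never removed. If $j\in\mathcal S_{\ell+1}$, then $\mu_j+\rho_\ell\ge Y_j\ge Y_1-2\rho_\ell\ge\mu_1-3\rho_\ell$. Together with $\Delta_j\le1$ for the first phase, this gives

$$j\in\mathcal S_\ell\ \Longrightarrow\ \rho_\ell\ge\Delta_j/8.\tag{2}$$

The integer $n_\ell-1$ violates one of the two conditions in Line 1. Since the schedule is non-increasing,

$$n_\ell\le1+\frac{4\sqrt L}{\rho_\ell}\max\Big\{\frac{\sqrt L}{\rho_\ell},\frac1{\eta_{t_\ell}}\Big\}\le\frac{5\sqrt L}{\rho_\ell}\max\Big\{\frac{\sqrt L}{\rho_\ell},\frac1{\eta_{t_\ell}}\Big\}.\tag{3}$$

Fix $i\ge2$. Let $m$ be the last phase that starts with arm $i$ active. Its scheduled end $t_m$ may exceed $T$. Put

$$D=\max\{8\sqrt L/\Delta_i,\ 1/\eta_{t_m}\}.$$

By (2) and (3), $n_\ell\le5\sqrt LD/\rho_\ell$ for all $\ell\le m$. An arm $j$ is active in such a phase only if $\rho_\ell\ge\max\{\Delta_i,\Delta_j\}/8$. Summing a geometric series, arm $j$ has at most $80\sqrt LD/\max\{\Delta_i,\Delta_j\}$ scheduled pulls in phases $1,\dots,m$.

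Taking $j=i$ bounds the regret from arm $i$ by $80\sqrt LD$. Summing over all $j$ gives $t_m\le160DM_i$, because the term for $j=1$ equals the term for $j=i$.

If $D=8\sqrt L/\Delta_i$, the regret from arm $i$ is at most $640L/\Delta_i$. Otherwise $D=1/\eta_{t_m}$, so $t_m\eta_{t_m}\le160M_i$. By Fact A.1, $t_m\le\tau(160M_i)$, and hence

$$D\le h(160M_i)\le\lceil160^{1/(1-\beta)}\rceil^\beta h(M_i).$$

This proves the theorem. ∎

*Proof of Corollary 4.2.* The schedule is $\frac12$-regular. Let $\tau=\tau(x)$. If $\eta_\tau=\eta$, then $h(x)=1/\eta$. Otherwise $\eta_\tau=\sqrt{K/\tau}$ and $\tau\ge2$. In that case

$$Kh(x)=\tau\eta_\tau\le2(\tau-1)\eta_{\tau-1}<2x.$$

Since $M_i\le K\sqrt L/\Delta_i$, we obtain $\sqrt L\,h(M_i)\le\sqrt L/\eta+2L/\Delta_i$. This proves the first bound.

For the second, apply the per-arm bound to the arms with $\Delta_i>\sqrt{KL/T}$. The other arms cost at most $\sqrt{KTL}$ in total. ∎

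## C. Proof for Theorem 5.1

**The exploration pulls fit.** In block $j$ of epoch $k\ge k_0$, we have $\rho_i\ge2^{-(1-\beta)j/4}$ and $1/\eta_{2^{j+1}}\le2\cdot2^{\beta j}/\eta_1$. Therefore

$$m_{i,j}\le1+8\cdot2^{(1-\beta)j/2}+\frac{16}{\eta_1}2^{(1+3\beta)j/4}\le\Big(9+\frac{16}{\eta_1}\Big)2^{(1+\beta)j/2}\le\frac{2^j}K.$$

The last step uses $j\ge J_{k_0}$ and the definition of $k_0$.

**Accurate epochs.** Write $\rho_{i,k}$ for the target used in epoch $k$. Let $\mathcal G_k$ be the event that the releases of epoch $k$ satisfy $|Y_i-\mu_i|\le\rho_{i,k}$ for all $i$. Conditionally on the past, Fact A.2 applies with

$$v=\frac{\rho_{i,k}^2}{64J_k}+\frac14\sum_j\frac1{J_k^2m_{i,j}}\le\frac{\rho_{i,k}^2}{64J_k}+\frac{\rho_{i,k}^2}{32J_k}\le\frac{\rho_{i,k}^2}{16J_k}.$$

Hence $\mathbb P\{\overline{\mathcal G_k}\}\le2Ke^{-8J_k}$.

**Early epochs and failures.** Let $k_1$ be the smallest $k\ge k_0+2$ with $f_{k-1}\le\Delta_{\min}/8$. Fewer than $2^{J_{k_1}}$ rounds precede epoch $k_1$.

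If $k_1=k_0+2$, the minimality of $k_0$ gives $2^{J_{k_1}}\le(K(9+16/\eta_1))^{16/(1-\beta)}$. Otherwise $f_{k_1-2}>\Delta_{\min}/8$, which gives $2^{J_{k_1}}\le(8/\Delta_{\min})^{16/(1-\beta)}$.

Epoch $k$ has fewer than $2^{2J_k}$ rounds. The event $\mathcal G_{k-2}\cap\mathcal G_{k-1}$ fails with probability at most $4Ke^{-2J_k}$. The total expected regret in epochs $k\ge k_1$ for which it fails is at most $4K\sum_{J\ge1}(2/e)^{2J}\le5K$.

**Two accurate epochs suffice.** Let $k\ge k_1$ and $i\ge2$, and assume $\mathcal G_{k-2}\cap\mathcal G_{k-1}$. At the end of epoch $k-2$, we have $\hat\Delta_a\le\Delta_a$ for every arm $a$. Hence $\rho_{i,k-1}\le\Delta_i/8$ and $\rho_{1,k-1}=f_{k-1}\le\Delta_i/8$. At the end of epoch $k-1$, it follows that

$$Y_1-Y_i\ge3\Delta_i/4>0,\qquad\hat\Delta_i\ge\Delta_i-2\rho_{1,k-1}-2\rho_{i,k-1}\ge\Delta_i/2.$$

So the leader in epoch $k$ is arm 1, and $\rho_{i,k}\ge\Delta_i/16$. Since $J_k>j/2$, the regret from arm $i$ in block $j$ of this epoch is at most

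$$\Delta_im_{i,j}\le\frac{2049}{\Delta_i}+\frac{182}{\sqrt j\,\eta_{2^{j+1}}}.\tag{4}$$

**Summing over blocks.** For $2^{j-1}<t\le2^j$, we have $\eta_t\le4\eta_{2^{j+1}}$ and $\ln t\le j$. These $2^{j-1}$ rounds thus contribute at least $1/(8\sqrt j\,\eta_{2^{j+1}})$ to $B(T)$ whenever $2^j\le T$.

Summing (4) over $1\le j\le\log_2T$ gives at most $2957L/\Delta_i+1456B(T)$. Summing over $i\ge2$ completes the proof. ∎

## D. Proof for Theorem 6.1

Set $\varepsilon_t=3\eta_t\sqrt L$. By Fact A.3, whenever $X,X'$ differ only in round $t$, every set $E$ of arm sequences satisfies

$$\mathbb P\{\mathcal A(X)\in E\}-\mathbb P\{\mathcal A(X')\in E\}\le\varepsilon_t\,\mathbb P\{\mathcal A(X)\in E\}+T^{-2}.\tag{5}$$

This is the only use of privacy. Inequality (5) also holds if round $t$ is $(\varepsilon_t,0)$-DP, since $1-e^{-\varepsilon}\le\varepsilon$.

Fix $i\ge2$, and write $\Delta=\Delta_i\le1/4$. Let $\mathcal P=\{t\le T:\varepsilon_t<\Delta\}$ be the set of well-protected rounds. Define

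$$W=\sum_{t\in\mathcal P}\varepsilon_t\mathbf 1\{i_t=i\},\qquad N=\sum_{t\le T,\ t\notin\mathcal P}\mathbf 1\{i_t=i\}.$$

With expectations taken under the given instance, put

$$I:=\Delta\,\mathbb EW+\Delta^2\,\mathbb EN=\sum_{t\le T}r_i(t)\min\{\Delta,\varepsilon_t\}.$$

Let $w=8\mathbb EW$ and $n=8\mathbb EN$. Consider the following event, which depends only on the pulled arms:

$$E=\{\text{arm }i\text{ is pulled at most }T/2\text{ times},\ W\le w,\ N\le n\}.$$

By Markov's inequality and consistency, $\mathbb P(E)\ge\frac34-\frac{2\mathcal R(T)}{\Delta T}\ge\frac12$ for large $T$.

**Step 1: raising the mean in well-protected rounds.** Let $u^*=\mu_i+2\Delta\le3/4$. For $u\in[\mu_i,u^*]$, let $\mathbb P_u$ be the law under which $X_i(t)\sim\mathrm{Ber}(u)$ for $t\in\mathcal P$ and all other rewards keep their distributions. Let $p(u)=\mathbb P_u(E)$. This probability is multilinear in the Bernoulli parameters of the individual rounds, so

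$$-p'(u)=\sum_{t\in\mathcal P}\Big(\mathbb P_u(E\mid X_i(t)=0)-\mathbb P_u(E\mid X_i(t)=1)\Big).$$

The agent chooses $i_t$ without seeing $X_i(t)$, and never sees it if $i_t\ne i$. The probability of $E\cap\{i_t\ne i\}$ therefore does not depend on $X_i(t)$. In the $t$-th term we may replace $E$ by $E_t=E\cap\{i_t=i\}$.

Apply (5) to $E_t$ and average over all other rewards. The $t$-th term is at most

$$\varepsilon_t\,\mathbb P_u(E_t\mid X_i(t)=0)+T^{-2}\le4\varepsilon_t\,\mathbb P_u(E_t)+T^{-2},$$

because $1-u\ge1/4$. Moreover, $\sum_{t\in\mathcal P}\varepsilon_t\mathbb P_u(E_t)=\mathbb E_u[W\mathbf 1_E]\le w\,p(u)$. Hence

$$-p'(u)\le4w\,p(u)+1/T.$$

This gives $(e^{4wu}p(u))'\ge-e^{4wu^*}/T$. Integrating over $[\mu_i,u^*]$, an interval of length $2\Delta\le1$, yields

$$p(u^*)\ge\tfrac12e^{-64\Delta\,\mathbb EW}-1/T.\tag{6}$$

**Step 2: raising the mean in the other rounds.** Let $\mathbb Q$ be the law under the instance in which arm $i$ has mean $u^*$ in every round. On histories of arms and observed rewards, $\mathbb P_{u^*}$ has density

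$$\Lambda=\prod_{t\le T:\ t\notin\mathcal P,\ i_t=i}\frac{d\,\mathrm{Ber}(\mu_i)}{d\,\mathrm{Ber}(u^*)}\big(X_i(t)\big)$$

with respect to $\mathbb Q$. Under $\mathbb Q$, each factor has conditional second moment

$$\kappa=1+\frac{4\Delta^2}{u^*(1-u^*)}\le e^{64\Delta^2/3}.$$

Successive conditioning gives $\mathbb E_{\mathbb Q}[\Lambda^2\kappa^{-N}]=1$. By the Cauchy–Schwarz inequality,

$$p(u^*)=\mathbb E_{\mathbb Q}\big[\mathbf 1_E\kappa^{N/2}\cdot\Lambda\kappa^{-N/2}\big]\le\kappa^{n/2}\sqrt{\mathbb Q(E)}\le e^{86\Delta^2\mathbb EN}\sqrt{\mathbb Q(E)}.\tag{7}$$

**Step 3: using consistency.** Under $\mathbb Q$, arm $i$ is optimal and every other arm has gap at least $\Delta$. The regret under $\mathbb Q$ is therefore at least $\mathbb Q(E)\Delta T/2$, so $\mathbb Q(E)=O(T^{\beta-1})$. Combining (6) and (7),

$$\tfrac12e^{-86I}\le\sqrt{\mathbb Q(E)}+1/T=O\big(T^{-(1-\beta)/2}\big).$$

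Thus $I\ge(1-\beta)L/172-O(1)$, which is at least $(1-\beta)L/200=3c_0L$ for large $T$. Finally, $\min\{\Delta,\varepsilon_t\}\le3\min\{\Delta,\eta_t\sqrt L\}$, which proves (1). ∎

## E. Proofs for Theorem 6.2 and its corollaries

For large $T$ and every $i\ge2$, inequality (1) implies

$$\sum_{t\le T}r_i(t)\ge c_0L/\Delta_i\tag{8}$$

and

$$\sum_{t\le T}\eta_tr_i(t)\ge c_0\sqrt L.\tag{9}$$

*Proof of Theorem 6.2, part 1.* By (8), it remains to bound $\sqrt L\sum_ih(M_i)$ by a multiple of $\mathcal R(T)$. Order the arms so that $\Delta_2\ge\dots\ge\Delta_K$, and let $P_k=\sqrt L\sum_{j=2}^k1/\Delta_j$.

Let $s_i$ be the first round with $\sum_{t\le s_i}\eta_tr_i(t)\ge c_0\sqrt L/2$. By (9), the rounds $s_i\le t\le T$ also contribute at least $c_0\sqrt L/2$ to this weighted sum. Since the schedule is non-increasing,

$$\mathcal R(T)\ge\frac{c_0\sqrt L}2\sum_{i=2}^K\frac1{\eta_{s_i}}.\tag{10}$$

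Sort these rounds as $s_{(2)}\le\dots\le s_{(K)}$. At least $k-1$ arms $i$ satisfy $\sum_{t\le s_{(k)}}\eta_t\mathbb P\{i_t=i\}\ge c_0\sqrt L/(2\Delta_i)$. Only one arm is pulled in each round, so Fact A.1 gives

$$\frac{c_0}2P_k\le\sum_{t\le s_{(k)}}\eta_t\le\frac{s_{(k)}\,\eta_{s_{(k)}}}{1-\beta}.$$

Hence $1/\eta_{s_{(k)}}\ge h\big(c_0(1-\beta)P_k/2\big)$. By (10) and Fact A.1, $\mathcal R(T)\ge c'_\beta\sqrt L\sum_{k=2}^Kh(2P_k)$ for some $c'_\beta>0$ depending only on $\beta$.

It remains to compare $P_k$ with $M_k=P_k+(K-k)\sqrt L/\Delta_k$. For $k'=\lceil(K+k)/2\rceil$,

$$P_{k'}\ge P_k+(k'-k)\sqrt L/\Delta_k\ge M_k/2.$$

The map $k\mapsto k'$ is at most two-to-one. Therefore $\sum_kh(M_k)\le2\sum_kh(2P_k)$. ∎

*Proof of Theorem 6.2, part 2.* For an anytime algorithm, $r(t):=\sum_ir_i(t)$ does not depend on $T$. Put $a=c_0(K-1)/3$. Suppose that $\mathcal R(t)\le aB(t)$ for all large $t$. Then $\mathcal R(t)\le aB(t)+C$ for all $t\ge1$ and some constant $C$, where $B(1)=0$. Summation by parts gives

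$$\sum_{t\le T}\eta_tr(t)=\sum_{t<T}(\eta_t-\eta_{t+1})\mathcal R(t)+\eta_T\mathcal R(T).$$

All coefficients on the right are non-negative. Substituting the bound on $\mathcal R(t)$ and summing by parts again,

$$\sum_{t\le T}\eta_tr(t)\le C\eta_1+a\sum_{t=2}^T\frac1{t\sqrt{\ln t}}\le C\eta_1+\tfrac23c_0(K-1)\sqrt L.$$

For large $T$, this contradicts (9) summed over $i$. Hence $\mathcal R(T)>c_0(K-1)B(T)/3$ for infinitely many $T$. Together with (8), this gives $A(T)\le4\mathcal R(T)/c_0$ for infinitely many $T$. ∎

*Proof of Corollary 6.3.* Apply (1) with $T=t^\lambda$. Bound the minimum by $1$ in rounds up to $t$, and by its second argument afterwards. This gives

$$c_0\lambda\ln t\le\mathcal R(t)+\sqrt{\lambda\ln t}\;\mathcal R(t^\lambda)\max_{t<s\le t^\lambda}\eta_s.$$

By assumption, $\mathcal R(t)\le C\ln t\le\frac12c_0\lambda\ln t$. Rearranging and using $\lambda\ge1$ proves the claim. ∎

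*Proof of Corollary 6.4.* An algorithm with logarithmic regret on every instance is $\beta$-consistent, so the lower bounds apply to it.

**Part 1.** If $\eta_t\ge c/\sqrt t$, then $\tau(x)\le\lceil x^2/c^2\rceil$. Hence $h(x)=O(x)$ as $x\to\infty$, and Theorems 4.1 and 4.3 give the required algorithm.

Conversely, suppose the regret is logarithmic on a central instance. Theorem 6.2 gives $h(M_2)=O(\sqrt L)$. Here $M_2$ is a fixed positive multiple of $\sqrt{\ln T}$ and $h$ is non-decreasing, so $h(x)=O(x)$ as $x\to\infty$. Take $x=t\eta_t$, for which $\tau(x)=t$. Then $1/\eta_t=O(t\eta_t)$, that is, $\eta_t=\Omega(1/\sqrt t)$.

**Part 2.** If $\eta_t\ge c/\sqrt{\ln t}$ for $t\ge2$, then $B(T)=O(\ln T)$, and Theorems 5.1 and 5.2 give the required algorithm.

Conversely, suppose $\mathcal R(t)\le C\ln t$ for all $t\ge2$ on a central instance. Corollary 6.3 and monotonicity give $\eta_t\,C\lambda\ln t\ge\frac{c_0}2\sqrt{\ln t}$ for all large $t$. Hence $\eta_t=\Omega(1/\sqrt{\ln t})$. ∎
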